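# Calibration Numbers: The Best-Case Complexity of Max-Product Message Passing

Claude

*Autonomous unpublished manuscript*

## Abstract

Convergent max-product algorithms for MAP inference repeatedly minimize a dual bound over the messages on a tree. Subproblem-tree calibration (STC) leaves both the tree and the minimizer open. We ask how many steps are needed when all these choices are made perfectly, and show that: (a) for attractive binary MRFs with $m$ edges, integer potentials and couplings at most $W$, halving the dual gap takes $\Theta(\min\{W,\sqrt m\})$ steps in the worst case; (b) when $W=1$, a constant number of subproblem trees reach the optimum, whereas $\Omega(\sqrt m)$ Bethe trees can be necessary; and (c) with three labels, halving the gap can take $2^{\Omega(m)}$ message updates for every decomposition into forests and every choice of trees and minimizers, even though the relaxation is tight and every fixed point is optimal.

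## 1. Introduction

MAP inference in MRFs is often approached through the dual of an LP relaxation. Many popular solvers perform block coordinate descent (BCD) on this dual. Examples are max-sum diffusion (MSD) (Werner, 2007), MPLP (Globerson & Jaakkola, 2007), TRW-S (Kolmogorov, 2006) and tree-BCD (Sontag & Jaakkola, 2009). Wang & Koller (2013) showed that all their blocks are trees in one graph, the *subproblem multi-graph*, and that any such tree can be optimized in two passes. This leaves two choices in each step: a tree, and a state on its plateau of minimizers. They closed by suggesting that adaptive rules for these choices could give far stronger algorithms.

Both choices have been studied. Tarlow et al. (2011) select trees by local primal-dual gaps, Tourani et al. (2020) compare blocks and minimizers systematically, and Werner et al. (2020) show how the choice of minimizer affects fixed points. Voráček & Werner (2024) prove that MSD converges and that its updates fall below $\varepsilon$ within $O(1/\varepsilon)$ sweeps, with a constant exponential in the model size. Fixed points can be suboptimal in general, though not for binary pairwise models (Kolmogorov & Wainwright, 2005). With three labels the relaxation is as hard as general linear programming (Průša & Werner, 2015), which does not rule out polynomial convergence.

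These results leave open how fast the *best* sequence of choices can be when bad fixed points are not the obstacle. To our knowledge this has not been asked. We call the length of that sequence the *calibration number*, and establish the following:

1. For attractive binary models with integer potentials, its worst case is $\Theta(\min\{W,\sqrt m\})$. With real potentials, $O(\sqrt m\log(1/\varepsilon))$ steps give relative accuracy $\varepsilon$. The upper bounds extend to all binary pairwise models if each subproblem is duplicated.
2. The multi-graph is provably stronger than the Bethe cluster graph: one family needs $O(1)$ steps with the former and $\Omega(\sqrt m)$ with the latter.
3. With three labels, the calibration number can be exponential on models that have no suboptimal fixed points.

The lower bounds are unconditional. They apply to every adaptive rule, including rules that know the optimum in advance.

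## 2. Background

### 2.1. Dual decomposition and subproblem trees

We maximize $\Theta(\mathbf x)=\sum_v\theta_v(x_v)+\sum_{uv}\theta_{uv}(x_u,x_v)$ over a connected graph $G$ with $m$ edges. A pair of labels with potential $-\infty$ is *forbidden*.

A *decomposition* $\mathcal C$ is a family of subgraphs, called subproblems, that covers $G$. In this paper all subproblems are forests. The *initial state* $\{\Theta^c\}$ splits each potential in nonnegative fractions among the subproblems containing it. Forbidden pairs stay forbidden in all of them.

The subproblem multi-graph (SMG) has a *link* $(c,c',\varphi)$ for each node or edge $\varphi$ shared by $c$ and $c'$. A message on this link is a real function of $X_\varphi$, added to $\Theta^c$ and subtracted from $\Theta^{c'}$. The dual objective is
$$\mathcal D=\sum_{c\in\mathcal C}\max\Theta^c .$$
Its infimum $\mathcal D^*$ over all messages is the optimum of the LP over the local polytope (Komodakis et al., 2011). The *gap* is $\mathcal D-\mathcal D^*$.

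A *subproblem tree* is a tree in the SMG. The *standard decomposition* has one subproblem for each node and each edge, holding its own potential. Its *Bethe trees* use only links between an edge subproblem and a node subproblem.

A state satisfies *weak tree agreement* (WTA) if each subproblem has a nonempty set of maximizers such that, on every link, the two sets project to the same values. This is the usual fixed-point condition (Kolmogorov, 2006).[^1]

[^1]: We do not use the variant WTA2 of Wang & Koller (2013), which asks for agreeing maximizers on each tree. It is stated there to be equivalent, but can be weaker. Take three edge subproblems on labels $\{1,\dots,4\}$ with potentials $[X_1<X_2]$, $[X_2<X_3]$, $[X_3<X_1]$. Every tree has agreeing maximizers, yet WTA fails.

### 2.2. Binary models and flows

Up to a constant, a binary pairwise MRF with finite potentials can be written as
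$$\Theta(\mathbf x)=\sum_v b_vx_v-\sum_{uv}w_{uv}\,[x_u\oplus x_v\ne\sigma_{uv}],\qquad w_{uv}>0,\ \ \sigma_{uv}\in\{0,1\}.\tag{1}$$
We assume binary models are given in this form. The model is *attractive* if all $\sigma_{uv}=0$.

Write $a^\pm=\max(\pm a,0)$. An attractive model defines a network with supplies $b_v^+$, demands $b_v^-$, and capacity $w_e$ in both directions of each edge $e$. Let $F$ be its maximum flow value. By the max-flow min-cut theorem, $\mathcal D^*=\max\Theta=\sum_v b_v^+-F$. The standard decomposition therefore starts with gap $F$.

## 3. The Calibration Number

### 3.1. Calibrations and tree steps

**Definition 1 (Calibration, tree step).** *A* **calibration** *of a subproblem tree $\mathcal T$ replaces the messages on $\mathcal T$ by any minimizer of $\mathcal D$ over these messages. A* **tree step** *is any change of the messages on $\mathcal T$ that does not increase $\mathcal D$.*

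**Definition 2 (Calibration number).** *For a given model and decomposition, $\kappa(\varepsilon)$ is the least number of calibrations that reduce the gap to at most $\varepsilon$ times its initial value.*

Our upper bounds use calibrations. Our lower bounds hold for all tree steps, so they also cover damped and inexact updates. Proofs are in the Appendix.

### 3.2. Two labels

**Proposition 1 (Upper Bounds).** *Consider an attractive model with the standard decomposition.*

*(a) For $0<\varepsilon<1$, we have $\kappa(\varepsilon)\le 36\lceil2\sqrt m\rceil\lceil\log_2(1/\varepsilon)\rceil+6$.*

*(b) If all $b_v$ and $w_e$ are integers and $w_e\le W$, then $\kappa(0)\le 9W+6$.*

Both strategies move a preflow (Karzanov, 1974; Goldberg & Tarjan, 1988) through the model. Every calibration except the last leaves $\mathcal D$ unchanged, so almost all of the work is done on plateaus.

For (a), we divide the nodes into $O(\sqrt m)$ levels such that the edges used inside a level have spare capacity. This borrows the zero-one length idea of Goldberg & Rao (1998). Their algorithm takes blocking-flow steps, which a tree cannot carry in general. We instead cut the flow into $O(\sqrt m)$ batches, each of which crosses a level on a forest, and run the levels as a pipeline.

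Attractiveness is not essential. The *doubled decomposition* has two copies of each node and edge subproblem, each with half the potential. The doubling construction of roof duality (Hammer et al., 1984) gives:

**Proposition 2 (General Binary Models).** *For every model (1) with the doubled decomposition, both bounds of Proposition 1 hold up to a constant factor.*

These strategies can be computed in polynomial time, but they start from a maximum flow. They measure what tree blocks can achieve and are not proposed as faster flow algorithms.

### 3.3. Subproblem trees versus Bethe trees

A *diamond* has two hubs and $k$ middle nodes, each joined to both hubs by an edge of weight 1. Take $k$ diamonds with hubs $u_i,v_i$. Set $b_{u_1}=k$, $b_{v_k}=-k$, and $b=0$ elsewhere. We form two attractive models:

- The *bridged chain* joins $v_i$ to $u_{i+1}$ by an edge of weight $k$.
- The *glued chain* identifies $v_i$ with $u_{i+1}$.

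**Proposition 3 (Lower Bounds).** *With the standard decomposition, halving the gap takes at least $k/12$ tree steps on the bridged chain. On the glued chain it takes at least $k/12$ tree steps if only Bethe trees are used.*

Together with Proposition 1, this determines the worst case.

**Proposition 4 (Tightness and Separation).** *Over attractive integer models with at most $m$ edges and couplings at most $W$, the largest value of $\kappa(1/2)$ for the standard decomposition is $\Theta(\min\{W,\sqrt m\})$. For $W=1$, fifteen calibrations always reach the optimum, while Bethe trees can need $\Omega(\sqrt m)$ steps to halve the gap.*

Intuitively, two paths in the SMG can pass through the same variable without meeting. In the Bethe cluster graph they meet at its node subproblem, and a second meeting closes a cycle.

### 3.4. Realization by allocation weights

Definition 1 allows any minimizer, whereas the STC algorithm selects one through scalar allocation weights. We recall its sequential version, S-STC. In an upstream pass, each child moves its whole max-marginal to its parent. In a downstream pass, each parent serves its children in turn and gives each a fraction of its current max-marginal. The fraction is the weight of that child's subtree, divided by the total weight of the parent and all subtrees not yet served, including this one.

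**Proposition 5 (Realization).** *For every $\lambda>0$, the strategies of Propositions 1 and 2 can be run by S-STC with positive allocation weights, in the same number of steps. The final gap grows by at most $\lambda$ times the initial gap.*

### 3.5. Three labels

We now build a model $\mathcal M_n$ with $14n$ edges. It uses three-label variables to add and halve marginals, an idea from Průša & Werner (2015).

For $k=1,\dots,2n$, take binary variables $Z_k,Z'_k,S_k$ and variables $A_k,B_k\in\{0,1,2\}$. Let $Z_0=Z_{2n}$. Let $k^*=n$ for $k\le n$ and $k^*=2n$ otherwise. For each $k$, seven edges impose the constraints
$$\begin{aligned}
&Z_{k-1}=[A_k=1], && Z_{k^*}=[A_k=2], && S_k=[A_k\ne0],\\
&Z_k=[B_k=1], && Z'_k=[B_k=2], && S_k=[B_k\ne0], \qquad Z'_k=Z_k .
\end{aligned}\tag{2}$$
Pairs satisfying a constraint have potential 0, and the others are forbidden. The unary potentials sum to $S_{2n}-3Z_n$.

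None of the familiar obstacles to message passing is present in this model.

**Proposition 6 (No Bad Fixed Points).** *For $\mathcal M_n$:*

*(a) The all-zero assignment is the unique optimum of the LP, and $\mathcal D^*=0$.*

*(b) For every decomposition into forests, every WTA state is optimal.*

*(c) MSD converges to an optimal state.*

Nevertheless, every strategy is slow.

**Proposition 7 (Exponential Lower Bound).** *Take any decomposition $\mathcal C$ of $\mathcal M_n$ into forests. After any sequence of tree steps whose trees have $N$ links in total, counted with repetition,*
$$1-(32N+8)\,2^{-n}\ \le\ \mathcal D\ \le\ 1 .$$
*In particular, for $n\ge5$, halving the gap takes at least $2^{n-7}$ message updates, and $\kappa(1/2)\ge 2^{n-7}/|\mathcal C|$.*

Two facts drive the proof. The LP has a point that gives probability at least $1/3$ to every allowed pair, which limits how far one tree step can move a message. It also has an almost feasible point of value 1, which only exponentially large messages can rule out.

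Infinite potentials are not the cause.

**Proposition 8 (Finite Potentials).** *There is a constant $C$ such that Propositions 6(c) and 7 still hold when $-\infty$ is replaced by $-2^{Cn}$.*

## 4. Conclusion

The calibration number measures the most that any rule for choosing trees and plateau states can achieve. With two labels, $O(\sqrt m)$ well-chosen steps halve the gap, and the extra links of the multi-graph can reduce the count to a constant. With three labels, no rule is polynomial, even when all fixed points are optimal.

Two questions remain open. We do not know the optimal dependence on $\varepsilon$ in Proposition 1(a). Also, Proposition 7 covers all decompositions into forests, but not those that tighten the relaxation with cycles.

## Appendix

### A. Preflow states

We use the following test, which is the easy direction of Proposition 1 of Wang & Koller (2013): *if the subproblems of $\mathcal T$ have maximizers that agree on its links, then the state minimizes $\mathcal D$ over the messages on $\mathcal T$.* Indeed, those messages cannot change the total value of agreeing assignments.

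Consider an attractive model with the standard decomposition and $F>0$. Nodes with $b_v>0$ are *sources* and nodes with $b_v<0$ are *sinks*. Let $\mathcal L$ be the part of the SMG on the edge subproblems. It is the line graph of $G$, so it is connected.

Fix a maximum flow $f^*$ without directed cycles, and orient $G$ acyclically so that $f^*\ge0$. For an edge vector $f$, let $\operatorname{div}f$ be outflow minus inflow, and let $|f|=\sum_v(\operatorname{div}f(v))^+$.

A *preflow state* is given by numbers $H_e\in[-w_e,w_e]$ and $p_{e,v}\ge0$. For $e=(u,v)$, its potentials are
$$\Theta^e=-w_e[x_u\ne x_v]+(p_{e,u}+H_e)x_u+(p_{e,v}-H_e)x_v,\qquad \Theta^v=-b_v^-x_v .$$
We call the coefficient of a variable its *field*. Since the fields of $x_v$ sum to $b_v$, the *stock* $s_v=\sum_e p_{e,v}$ equals $b_v^+-\operatorname{div}H(v)$.

In a preflow state, $(1,1)$ maximizes every $\Theta^e$. So **any change between two preflow states by messages on a forest of $\mathcal L$ is one calibration**: extend the forest to a spanning tree of $\mathcal L$ and apply the test.

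**Lemma 1.** *From a preflow state with flow $H$, nine calibrations reach one with flow $H+h$, provided that $H+h$ respects the capacities and either:*

*(i) $h$ is supported on a forest of $G$ and $s-\operatorname{div}h\ge0$; or*

*(ii) $h$ is a sum of flows on edge-disjoint paths, and the stock at each node covers the paths starting there.*

*Proof.* We first show that eight calibrations redistribute the stock of every node arbitrarily among its edges. Choose an edge $e(v)$ at each node $v$, and consider the links $(e,e(v),v)$, directed away from $e$. Split them into two classes according to whether $v$ is the head or the tail of $e$. Within a class each subproblem has out-degree at most one, so each component has at most one cycle, and the class is a union of two forests. Thus four calibrations gather the stock of every $v$ on $e(v)$, and four more distribute it.

For (i), put the stock of each node of the forest on one incident forest edge. Link the other forest edges at that node to this one. A component with $j$ edges yields $j-1$ links connecting its $j$ subproblems, so the links form a forest. In the target state, keep the new stock on the same edges. The required changes in the fields of each node sum to zero, so the star of links at that node realizes them.

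For (ii), put the amount of each path on its first edge, and link consecutive edges. These links form disjoint paths in $\mathcal L$. Passing each amount along its links adds the flow and leaves the amount as stock at the end of the path. ∎

Call $r\ge0$ a *remainder* if $\operatorname{div}r$ lies between $0$ and $\operatorname{div}f^*$ at every node. In a preflow state with $H=f^*-r$, we have $s\ge(\operatorname{div}r)^+$.

**Lemma 2.** *One calibration takes the initial state to a preflow state with $H=0$. From a preflow state with $H=f^*-r$, where $r$ is a remainder, five calibrations reach a gap of at most $|r|$.*

*Proof.* Attach the node subproblems of the sources as leaves to a spanning tree of $\mathcal L$, and move each source's field to its neighbor. The all-ones assignment then maximizes every subproblem in the tree, so this is a calibration.

For the second claim, note that $\mathcal D=\sum_v s_v=\sum_v b_v^+$ in a preflow state, so its gap is $F$. Gather the stock on the edges $e(v)$ in four calibrations. Each sink has $s_v\le b_v^-$, and these stocks sum to $F-|r|$. Attach each sink $v$ as a leaf at $e(v)$ to a spanning tree of $\mathcal L$. Moving the sinks' stock to their node subproblems would lower $\mathcal D$ by $F-|r|$. Any calibration of this tree lowers it at least as much. ∎

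### B. Proof of Proposition 1

**Part (b).** Take $f^*$ integral. We use the standard integer decomposition of flows (Baum & Trotter, 1978). Suppose $H=f^*-r$ for an integer remainder $r\le j$, as holds initially with $j=W$. By flow integrality there is an integer $g$ whose edge values and divergences are each a floor or ceiling of those of $r/j$. Then $0\le g\le\min(r,1)$, and $r-g$ is a remainder bounded by $j-1$.

Since the orientation is acyclic, $g$ is a sum of edge-disjoint unit paths, of which $(\operatorname{div}g(v))^+\le s_v$ start at $v$. Lemma 1(ii) adds $g$ in nine calibrations. After $W$ repetitions $r=0$, and Lemma 2 accounts for six more calibrations.

**Part (a).** Let $K=\lceil2\sqrt m\rceil$. Phase $i=0,1,\dots$ uses $\tau=\tau_i=2^{-i}F/K$ and starts with $H=f^*-r$, for a remainder with $|r|\le K\tau$. We show that $36K$ calibrations produce a remainder with $|r'|\le K\tau/2$. Lemma 2 then gives the bound.

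*Step 1: levels.* Among flows $0\le f\le r$ whose divergence lies between $0$ and $\operatorname{div}r$, maximize
$$K|f|-\sum_e\big(f_e-(r_e-2\tau)^+\big)^+ .$$
The choice $f=r$ pays at most $2\tau$ per edge. So the maximizer satisfies
$$|r|-|f|\le 2m\tau/K\le K\tau/2. \tag{3}$$
If $f=0$, the phase is finished.

The maximization is a minimum-cost circulation problem. Split each edge into an arc of cost 0 and capacity $(r_e-2\tau)^+$, and an arc of cost 1 with the rest of the capacity $r_e$. Attach a super-source and a super-sink by arcs of cost 0, and add a return arc of cost $-K$. Since the costs are integers, there are integer potentials $\pi$ such that $\pi(v)-\pi(u)$ is at least the cost of each arc $(u,v)$ carrying flow.

Set $\pi=0$ at the super-source. The return arc gives $\pi\le K$ at the super-sink. Every node touched by $f$ lies on a flow path between the two, so its *level* $\pi(v)$ is in $\{0,\dots,K\}$.

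An edge with $f_e>0$ is either *rising*, if it leads to a higher level, or *flat*. A flat edge does not use its arc of cost 1, so
$$0<f_e\le r_e-2\tau. \tag{4}$$

*Step 2: crossing one level.* Let $f^\ell$ be the restriction of $f$ to the flat edges of level $\ell$, and let $d=\operatorname{div}f^\ell$. Each flow path meets the level in at most one segment, so $|f^\ell|\le|f|\le K\tau$.

We construct signed flows $h_1,\dots,h_K$ on these edges, each with divergence $d/K$ and supported on a forest. Let $P_j=h_1+\dots+h_j$. The flow $y=(f^\ell-P_{j-1})/(K-j+1)$ has divergence $d/K$. Consider all flows with this divergence whose value on each edge is zero or has the sign of $y$. They form a nonempty pointed polyhedron. Let $h_j$ be a vertex of it, so that its support is a forest.

An edge of this forest carries the net supply on one of its sides, which is at most $\sum_v d(v)^+/K\le\tau$ in absolute value. Hence $P_j(e)$ moves from $P_{j-1}(e)$ in the direction of $f_e$, by at most $\tau$. By induction,
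$$-\tau\le P_j(e)\le f_e+\tau. \tag{5}$$

*Step 3: the pipeline.* At time $t=1,\dots,2K$, level $\ell$ is *active* if $j=t-\ell$ lies in $\{1,\dots,K\}$. We make two moves:

1. Each active level applies its flow $h_j$. Levels have disjoint node sets, so the union of the supports is a forest.
2. Each rising edge $e$ that leaves an active level carries $f_e/K$. These are edge-disjoint paths of length one.

We check the stock conditions of Lemma 1 at a node $v$ of an active level. Let $I$ be $(\operatorname{div}f(v))^+$ plus the inflow of $f$ on rising edges. Let $O$ be the outflow of $f$ on rising edges. Then $d(v)\le I-O$.

The phase began with stock at least $(\operatorname{div}f(v))^+$ at $v$, and every lower level has been active at least $j$ times before time $t$. So after the first move the stock at $v$ is at least
$$\frac jK I-\frac jK d(v)-\frac{j-1}K O\ \ge\ \frac OK .$$
This is nonnegative and covers the second move.

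*Step 4: capacities.* By (4) and (5), the flow added to an edge during a phase never exceeds $r_e$. So $H\le f^*\le w$ at all times.

For the other direction, $H_e$ can fall below its value at the start of phase $i$ only if $e$ is flat in that phase, and then by at most $\tau_i$. Let $i$ be the first phase in which $e$ is flat. At its start $H_e\ge0$, so (4) gives $w_e\ge r_e>2\tau_i$. From then on, $H_e\ge-\sum_{j\ge i}\tau_j=-2\tau_i>-w_e$.

Thus Lemma 1 applies to all $4K$ moves, which cost $36K$ calibrations. Their sum $h$ satisfies $h\le r$ and $\operatorname{div}h=\operatorname{div}f$. So $r'=r-h$ is a remainder, and $|r'|=|r|-|f|\le K\tau/2$ by (3). ∎

### C. Proof of Proposition 2

Build a model on nodes $(v,a)$, $a\in\{0,1\}$, where $(v,a)$ carries its own copy of $x_v$ and half of $\theta_v$. For each edge $uv$ and each $a$, join $(u,a)$ to $(v,a\oplus\sigma_{uv})$ with half of $\theta_{uv}$. In the variables $y_{v,a}=x_v\oplus a$ this model is attractive. It has $2m$ edges and at most two components.

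Its standard decomposition is the doubled decomposition of the original model, with only some of the links. So its dual optimum is at least $\mathcal D^*$. That optimum is also its MAP value. Averaging the two copies in a MAP assignment gives a point of the original local polytope with the same value, so the optimum equals $\mathcal D^*$.

Now apply Proposition 1 to each component in turn. For part (b), first multiply all potentials by 2. ∎

### D. Proofs of Propositions 3 and 4

Both chains have initial value $\mathcal D=k$ and optimum $\mathcal D^*=0$.

*States as flows.* Form a graph whose vertices are the copies of the variables in all subproblems. Each link joins two copies of one variable. Each edge subproblem has an *inner edge* joining its two copies. Up to a constant, which cancels in $\mathcal D$, a message has the form $\gamma x$. Regard it as a flow $\gamma$ on its link, directed toward the receiving copy.

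For an edge subproblem with fields $\alpha,\beta$,
$$\max_{x_u,x_v}\big(\alpha x_u+\beta x_v-w[x_u\ne x_v]\big)=\min_{|H|\le w}\big((\alpha-H)^++(\beta+H)^+\big).$$
Put a minimizing flow $H$ on each inner edge, taking $H=0$ initially. Define the *excess* of a copy as its initial field plus its net inflow. Then $\mathcal D$ is the sum of the positive excesses. The excesses sum to zero, so their $\ell_1$ norm is $2\mathcal D\le2k$.

The inner edges between $u_i$ and the middle nodes of diamond $i$ form a cut. Let $y_i$ be the net flow across it. The excess on its source side is $k-y_i$, which is at most $\mathcal D$. So $Y=\sum_i y_i$ starts at 0 and is at least $k^2/2$ once the gap is halved. It suffices to show that one step raises $Y$ by at most $6k$.

*One step.* The change of flow $\Delta$ is supported on the links of one tree and on inner edges, which together form a forest. The excesses change by at most $4k$ in $\ell_1$ norm. So $\Delta$ decomposes, without cancellation, into simple paths of total weight at most $2k$.

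A path affects $y_i$ only if its ends lie on opposite sides of cut $i$, and then by its weight in absolute value. The cuts are nested, so these indices form an interval. The two ends of the intervals contribute at most $4k$ in total.

For the other indices, define a *gate* between consecutive diamonds. In the bridged chain it is the inner edge of the bridge. In the glued chain it is the copy in the node subproblem of the common hub. The gate separates the two sides, in the second case because only Bethe links are used.

A path whose interval contains $i$ in its interior passes through both gates of diamond $i$. The forest has at most one route between these gates. That route contains an inner edge of weight 1, on which $|\Delta|\le2$. So such paths have total weight at most 2 for each $i$, and contribute at most $2k$ overall. This proves Proposition 3.

For Proposition 4, the upper bounds come from Proposition 1. The bridged chain has at most $3k^2$ edges and couplings at most $k$, so take $k=\min\{W,\lfloor\sqrt{m/3}\rfloor\}$. The glued chain has $2k^2$ edges and unit couplings. ∎

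### E. Proof of Proposition 5

By Appendix C it suffices to treat attractive models. We ignore additive constants in subproblems, which affect neither the fields nor $\mathcal D$.

*Strict targets are reachable.* Suppose a target state $\hat\Theta$ differs from the current one by messages on $\mathcal T$, and all-ones is the unique maximizer of each $\hat\Theta^c$, $c\in\mathcal T$.

The upstream pass makes each child's max-marginal on its parent link zero. By induction from the leaves, this determines the resulting state regardless of the previous messages on $\mathcal T$. We may therefore run the pass from $\hat\Theta$. Each child $c$ then sends a field $\gamma_c>0$.

In the downstream pass, suppose a parent has got its own field back and has returned the fields of the children served so far. It holds its target potential plus the positive fields not yet returned. Its max-marginal toward the next child $c$ thus has slope strictly greater than $\gamma_c$, and some fraction in $(0,1)$ returns exactly $\gamma_c$. By induction the pass ends in $\hat\Theta$. Any fractions in $(0,1)$ arise from positive weights, by dividing a unit weight from the root downward.

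*Making all targets strict.* On the first tree of Lemma 2, let each source pass on only half its field. Root the spanning tree of $\mathcal L$ at an edge that received such a field. Pass down each of its links a field equal to $\zeta$ times the number of edge subproblems below that link.

For small $\zeta>0$, each edge subproblem then has fields with $\alpha+\beta>0$ and $\alpha,\beta>-w$. Call this state $\Theta^\circ$. Its gap is $F$, and all-ones uniquely maximizes each of its edge and source subproblems.

Assume $\lambda<1$, and replace each preflow state $\Theta_t$ of the strategy by $(1-\lambda)\Theta_t+\lambda\Theta^\circ$. Consecutive states still differ by messages on the same trees, and every target is now strict. In the last step, convexity of $\mathcal D$ shows that a gap of at most $(1-\lambda)|r|+\lambda F$ is available on the tree. S-STC minimizes over the tree for any weights (Wang & Koller, 2013, Propositions 1 and 6). ∎

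### F. Proof of Proposition 6

**(a)** At a point of the local polytope that avoids forbidden pairs, let $z_k$ be the mean of $Z_k$. The constraints (2) give
$$z_{k-1}+z_{k^*}=2z_k. \tag{6}$$
For $k\le n$ this says that $z_k-z_n$ halves at each step. So $0=2^{-n}(z_0-z_n)$, and then all $z_k$ are equal to one number $z\in[0,1/2]$.

On each edge one variable is a function of the other, so $z$ determines a unique feasible point $\mu_z$. Its value is $2z-3z=-z$. Note that $\mu_{1/3}$ gives probability at least $1/3$ to every label and every allowed pair.

**(b)** In a WTA state, call a label or pair *alive* if it occurs in the chosen sets of maximizers. This does not depend on the subproblem. Each alive label extends to an alive pair on every incident edge, and both labels of an alive pair are alive.

We claim that a feasible point $\mu$ supported on alive labels and pairs has value at least $\mathcal D$. Let $\bar\mu$ be the marginals of the uniform distribution on the chosen maximizers of $c$. For small $\lambda>0$, the vector $\bar\mu+\lambda(\bar\mu-\mu)$ is nonnegative and locally consistent on $c$. As $c$ is a forest, it comes from a distribution, so its value is at most $\max\Theta^c$. Since $\bar\mu$ attains this maximum, $\mu$ has value at least $\max\Theta^c$ on $c$. Summing over $c$ proves the claim.

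If $Z_{k-1}=1$ is alive, then so are $A_k=1$, then $S_k=1$, then a nonzero label of $B_k$, and then $Z_k=1$. Going around the cycle, the labels $Z_k=1$ are all alive or all dead.

If they are all alive, so are labels 1 and 2 of every $A_k$ and $B_k$. These determine their partners, so the whole support of $\mu_{1/2}$ is alive. The claim gives $\mathcal D\le-1/2$, contradicting $\mathcal D\ge0$. So they are all dead. Then only zero labels are alive, and the claim applied to $\mu_0$ gives $\mathcal D=0$.

**(c)** We use Proposition 2.7 and Theorem 2.9 of Voráček & Werner (2024), in the following form. Take finitely many affine functions with coefficients in $\{0,\pm1\}$, in which each variable occurs with both signs. Update the variables cyclically, each time equalizing the largest function increasing in that variable with the largest one decreasing in it. Let $y_{(1)}\le y_{(2)}\le\cdots$ be the sorted function values. Then each update lowers $\sum_i2^iy_{(i)}$ by at least the absolute change in the variable. If the values stay bounded, the iterates converge to a fixed point.

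MSD is this process applied to the $O(n)$ finite entries of the standard decomposition. The largest entry never increases, and the sum of the entries weighted by $\mu_{1/3}$ is constant. So all entries stay $O(n)$ in absolute value, and MSD converges. At its limit each node potential equals the max-marginals of the incident edges. This implies WTA, so the limit is optimal by (b). ∎

### G. Proofs of Propositions 7 and 8

Initially $\mathcal D\le1$, and tree steps preserve this. Let $\operatorname{osc}\Delta$ denote the maximum minus the minimum of a message $\Delta$ over allowed values.

**Lemma 3.** *In a tree step, the change $\Delta$ of each message has $\operatorname{osc}\Delta\le8$.*

*Proof.* Each forest $c$ has a distribution $\mu^c$ with marginals $\mu_{1/3}$. Define the slack $\psi^c=\max\Theta^c-\Theta^c\ge0$. Messages cancel in expectation, so both before and after the step,
$$\sum_c\mathbb E_{\mu^c}\psi^c=\mathcal D+\tfrac13\le\tfrac43 .$$

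The $\mu^c$ have equal marginals on links. They can therefore be coupled along the tree $\mathcal T$ of the step so that the assignments always agree on $\mathcal T$. Remove the link in question, which has scope $\varphi$, and let $U$ be the side that receives $\Delta$. The changes of the messages inside $U$ cancel, so
$$\Delta(X_\varphi)=\text{const}+\sum_{c\in U}\psi^c_{\rm before}-\sum_{c\in U}\psi^c_{\rm after}.$$
Condition on an allowed value of $X_\varphi$. It has probability at least $1/3$, so each of the two sums has conditional expectation in $[0,4]$. Hence $\Delta-\text{const}$ takes values in $[-4,4]$. ∎

*An almost feasible point.* Let $\eta=2^{-n}$. Set $z_{2n}=1/2$ and, for $0\le k<n$,
$$z_k=2^{-k-1},\qquad z_{n+k}=\tfrac12-2^{-k-1}.$$
These numbers satisfy (6) except at $k=n$ and $k=2n$, where the two sides differ by $\eta$.

Give $Z_k$ and $Z'_k$ mean $z_k$, and give $S_k$ mean $2z_k$. Give labels 1 and 2 the probabilities $z_{k-1},z_{k^*}$ in $A_k$, and $z_k,z_k$ in $B_k$. On each edge, draw the variable on the right side of its constraint in (2) from its law, and let it determine the other variable.

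These edge laws use only allowed pairs. Their marginals match the node laws except on the two edges $A_nS_n$ and $A_{2n}S_{2n}$. On each of those, one marginal is off by $\eta$ in total variation.

For each subproblem $c$, define a distribution $\nu^c$ as follows. Root each component and draw the root from its node law. Draw each child from the edge law conditioned on its parent. If the parent's label has probability zero under that law, choose any allowed partner.

Applying a common conditional law does not increase total variation distance. So error is introduced only at the two exceptional edges, and every node and edge marginal of $\nu^c$ is within $2\eta$ of the prescribed law. In particular, the two marginals on any link differ by at most $4\eta$.

*The bound.* Let $L=\sum_c\mathbb E_{\nu^c}\Theta^c$, so that $L\le\mathcal D$. The prescribed means of $S_{2n}$ and $Z_n$ are 1 and 0, so initially $L\ge1-8\eta$. Changing a message by $\Delta$ changes $L$ by at most $4\eta\operatorname{osc}\Delta$, which is at most $32\eta$ by Lemma 3. Hence
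$$\mathcal D\ge1-(32N+8)\eta .$$
Halving the gap requires $\mathcal D\le1/2$, which for $n\ge5$ forces $N\ge2^{n-7}$. Each tree has fewer than $|\mathcal C|$ links. This proves Proposition 7.

*Finite potentials.* In the run of MSD in Appendix F, the quantity $\sum_i2^iy_{(i)}$ stays $2^{O(n)}$ in absolute value. So the messages move by $2^{O(n)}$ in total. If $-\infty$ is replaced by $-2^{Cn}$ for a large enough constant $C$, no penalized pair ever attains a max-marginal in this run. The run and its dual values are then unchanged, so $\mathcal D^*=0$ and MSD still converges to it.

The proof of Proposition 7 uses only the bound $\mathcal D\le1$ and distributions that avoid the penalized pairs, so it also applies unchanged. This proves Proposition 8. ∎
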